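# The Optimal Light-Cone Scaling of Variational Diagonalization and Log-Partition Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several variational algorithms for Hamiltonian learning and thermal simulation rely on one circuit that approximately diagonalizes the whole Hamiltonian. We determine how accurate such a circuit can be when its light cone has radius $r$. Cutting the lattice into blocks gives an error of order $1/r$ per site. We prove that the optimal exponent in $D$ dimensions is $D+2$. Every finite-range Hamiltonian, supplemented by $O(\log r)$ non-interacting qubits per block, can be diagonalized with mean energy variance $O(r^{-D-2})$ per site. For every spin chain at every fixed temperature, the variational log-partition function can likewise be made accurate to $r^{-3}$ per site, up to logarithms. The extra qubits are unnecessary for translation-invariant systems in which one local observable is non-recurrent. Matching lower bounds hold for the XY model.

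## I. Introduction

Hamiltonian learning asks for the coefficients of a many-body Hamiltonian $H$, given measurements of its Gibbs state. The maximum-entropy method reduces this task to an optimization involving the log-partition function [1]. Wang, Li and Wang [2] proposed to evaluate that function with a circuit $U$ trained to diagonalize $H$. They minimize the free energy over the states

$$\sigma=\sum_j p_j\,U|j\rangle\langle j|U^\dagger ,\tag{1}$$

whose entropy is the Shannon entropy of $p$. The same states underlie other variational thermal methods [3–5]. The analysis in [2] assumes that the circuit is expressive enough to learn the eigenvectors, and its experiments probe how far the circuit can be shortened.

Our goal is to replace that assumption by a sharp relation between accuracy and the radius $r$ of the circuit's light cone. Diagonalizing disjoint cubes gives an error $O(1/r)$ per site, and we know of no better general bound at a given radius. Exponential convergence has been observed numerically for many-body localized chains [6, 7]. Gibbs states of chains can be prepared in very small depth if qubits are discarded [8] or if the circuit depends on the sample [9]. Those constructions do not supply an orthonormal basis or the entropy, which are the reasons for using (1).

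In this paper we show that the correct rate is $r^{-D-2}$. A region of size $r$ can follow the dynamics for a time of order $r$, so it can resolve energies to about $1/r$. We show that this single uncertainty is the entire cost for a cube of $r^D$ sites. It is far less than the cost of cutting even one bond.

The contributions are as follows.

1. For every lattice Hamiltonian, a few auxiliary "clock" qubits allow a mean energy variance of $O(r^{-D-2})$ per site.
2. For every chain and temperature, clocks allow an error of $O(r^{-3}\log^4r)$ per site in the log-partition function. This bounds the bias of variational Hamiltonian learning.
3. Both rates hold without auxiliary qubits, up to logarithms, under a non-recurrence condition.
4. Both rates are optimal, whatever auxiliary systems are allowed.

Several ideas come from earlier work. The way we close a cocycle into a loop is the device behind Rokhlin-type stability theorems in operator algebras [10, 11]. Infinite-dimensional rotors have been used to disentangle certain Hamiltonians with integer spectrum exactly [12]. Our overlapping windows come from local cosine bases [13], and the assembly of a circuit from holes and cuts follows the spirit of [14, 15].

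**Organization.** Section II defines the two errors, Section III states the results, and Section IV concludes. Complete proofs are in the Supplementary Material.

## II. Problem Statement

We place $n=L^D$ qubits on $\{1,\dots,L\}^D$ and measure distances in the maximum norm. The Hamiltonian is

$$H=\sum_{a=1}^m\mu_aE_a,\qquad|\mu_a|\le1,$$

where the $E_a$ are distinct non-identity Pauli strings with supports of diameter at most $r_0$. Positive constants $c,C$ may change from line to line. They depend only on $D$ and $r_0$ unless stated otherwise.

A circuit consists of layers of gates with disjoint supports. Its *radius* is the sum over layers of the largest gate diameter. A nearest-neighbor circuit of depth $r$ has radius at most $r$.

A *clock* is a finite-dimensional auxiliary system attached to one site, with a diagonal Hamiltonian $P$. We write $\hat H=H+\sum P$, so $\hat H=H$ when there are no clocks. Clocks add a known constant to the log-partition function.

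**Definition 1 (Errors).** For a circuit $U$, let $\hat\lambda_j=\langle j|U^\dagger\hat HU|j\rangle$, where $j$ runs over the computational basis. With $\mathbf E_j$ the uniform average, set

$$\mathcal V(U)=\frac1n\,\mathbf E_j\big[\langle j|U^\dagger\hat H^2U|j\rangle-\hat\lambda_j^2\big],\qquad
\mathcal G_\beta(U)=\frac1n\Big[\log\operatorname{Tr}e^{-\beta\hat H}-\log\sum_je^{-\beta\hat\lambda_j}\Big].$$

The first quantity is the mean energy variance per site, as used in [6]. The second is the error per site of the estimator in [2] when $p$ is optimal. Equivalently, $n\mathcal G_\beta(U)$ is the smallest relative entropy of a state (1) with respect to the Gibbs state of $\hat H$. We want the smallest values of both errors at radius at most $r$, for $r\ge2$, uniformly in $n$.

## III. Main results

### A. Diagonalizing the full spectrum

**Theorem 1.** For every $H$ in every dimension, there are clocks of $O(\log r)$ qubits per cube of side $r$, and a circuit of radius at most $r$, such that

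$$\mathcal V(U)\le Cr^{-D-2}.$$

*Sketch of Proof.* Let a clock of period $T\asymp r$ control the interaction-picture evolution of the terms in one cube. This removes those terms, except for a mismatch when the clock wraps around. The mismatch is a local unitary, so it has a logarithm of norm at most $\pi$, however large the cube is. Spreading the logarithm over the period leaves an error $O(1/T)$. ∎

### B. Log-partition function estimation

**Theorem 2.** For every chain ($D=1$) and every $\beta>0$, there are clocks and a circuit of radius at most $r$ such that

$$\mathcal G_\beta(U)\le e^{C(1+\beta)}\,\frac{\log^4r}{r^3}.$$

The clocks do not depend on the coefficients $\mu$. For fixed $\beta$ they use $O(\log^2r)$ qubits per $r$ sites.

*Sketch of Proof.* A clock of bounded energy cuts the chain, with error $O(1/T)$, on a subspace of constant Gibbs weight. Among $O(\log T)$ neighboring attempts, one almost always succeeds. The pieces are diagonalized exactly, and the errors enter the free energy only at second order. ∎

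### C. Removing the clocks

Suppose that $H$ is the restriction to the box of a translation-invariant interaction, and that $\beta=0$ or $D=1$. Let $\omega$ be the infinite-volume Gibbs state and let $A(t)$ denote Heisenberg evolution.

**Definition 2.** The interaction is *non-recurrent at $\beta$* if some local observable $A$ satisfies

$$\liminf_{|t|\to\infty}\ \omega\big((A-A(t))^2\big)>0 .$$

It suffices that one non-scalar local observable has a connected autocorrelation function tending to zero.

**Theorem 3.** The following hold without clocks, for suitable circuits of radius at most $r$. The constants depend on the interaction and on $\beta$.

(a) In any dimension, non-recurrence at $\beta=0$ implies $\mathcal V(U)\le Cr^{-D-2}\log^Cr$.

(b) For chains, non-recurrence at $\beta>0$ implies $\mathcal G_\beta(U)\le Cr^{-3}\log^Cr$.

*Sketch of Proof.* Non-recurrence makes the density of states of a large block smooth at resolution $1/T$, and nearly independent of the state outside. Filtered random vectors then embed a copy of the system in which that block is an isolated classical register. The embedding captures a constant fraction of the weight, and we repeat it on the remainder. ∎

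### D. Lower bounds

Let $H_{XY}=\sum_x(X_xX_{x+e_1}+Y_xY_{x+e_1})$. For $D>1$ it consists of parallel chains.

**Theorem 4.** Let $H=H_{XY}$ and $L\ge Cr$. For arbitrary clocks, every circuit of radius at most $r$ satisfies

$$\mathcal V(U)\ge cr^{-D-2},\qquad\mathcal G_\beta(U)\ge c_\beta\,r^{-D-2}\quad\text{for every }\beta>0.$$

*Sketch of Proof.* Deleting the off-diagonal part of $U^\dagger\hat HU$ in one cube stops all signals there. A signal crosses that cube in time $O(r)$, so the deleted part must have size at least $c/r$. ∎

**Remark 1.** The XY model is non-recurrent. Wick's theorem expresses $\omega(Z_0(t)Z_0)$ as a product of two oscillatory integrals, and these tend to zero. For the XY chain, the estimator of [2] without any auxiliary system therefore has optimal error $r^{-3}$ up to logarithms. A state (1) within a fixed relative entropy of the Gibbs state needs radius of order $n^{1/3}$, and that radius suffices up to logarithms.

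### E. Hamiltonian learning

Let $e_a$ be the exact Gibbs expectations of the terms of a chain. For trial coefficients $\nu$, let $\Phi_r(\nu)$ be the best estimate of $\log\operatorname{Tr}e^{-\beta H(\nu)}$ at radius $r$, using the clocks of Theorem 2.

**Corollary 5.** Every minimizer $\hat\mu$ of $\Phi_r(\nu)+\beta\,\nu\cdot e$ on $[-1,1]^m$ satisfies

$$\frac1n\|\hat\mu-\mu\|_2^2\le\beta^{-2}e^{C(1+\beta)}\frac{\log^4r}{r^3}.$$

**Proof.** Let $\delta$ be the bound of Theorem 2, and let $F(\nu)=\log\operatorname{Tr}e^{-\beta H(\nu)}+\beta\,\nu\cdot e$. The variational objective lies between $F-n\delta$ and $F$, so $F(\hat\mu)\le F(\mu)+n\delta$. We have $\nabla F(\mu)=0$, and $\nabla^2F\succeq\beta^2e^{-C(1+\beta)}I$ on the cube by [16, Theorem 1.1]. The claim follows. ∎

## IV. Conclusion

The best worst-case accuracy of a single diagonalizing circuit corresponds to one energy uncertainty of size $1/r$ per light cone. This fixes the exponent $D+2$ for the full spectrum and the exponent $3$ for the free energy of chains.

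Our upper bounds concern the radius. They use general gates on $O(r^D)$ qubits, and they do not bound the number of two-qubit gates or the cost of training. The lower bounds do apply to ordinary nearest-neighbor depth. We have not proved a matching free-energy upper bound for $D\ge2$, and we do not know whether Theorem 3 needs its hypothesis.

# Supplementary Material

## A. Common tools

We write $X^{+d}$ for the $d$-neighborhood of $X$, and $X^+=X^{+r_0}$. The norm $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the Schatten norm for the normalized trace. We put $Z(K)=\operatorname{Tr}e^{-\beta K}$ and write $K|_{\mathcal F}$ for compression to a subspace.

The parameter $T$ is large. A quantity is *negligible* if it is smaller than every inverse power of $T$. In the upper bounds, bounded $r$ is covered by $U=I$, and $L\le r$ by exact diagonalization.

We use the Lieb–Robinson bound [17] as follows. If $G$ is a sum of terms of $H$ and $A$ is supported on $X$, then $e^{iGt}Ae^{-iGt}$ is within $C|X|\|A\|e^{C|t|-cd}$ of its evolution under the terms inside $X^{+d}$. By Duhamel's formula, $G$ may be arbitrary outside $X^{+d}$. The cocycle $e^{iGt}e^{-i(G-b)t}$ is generated by the evolved $b$, so it is similarly close to a unitary supported near $b$.

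**Lemma 6 (Rounding).** Let $H_i$ be Hermitian on $\mathcal O\otimes\mathcal K_i$ for $i=0,1$. Let $X:\mathcal K_0\to\mathcal K_1$ satisfy $\frac14\le X^\dagger X\le4$ and $\|H_1X-XH_0\|\le\eta$. Then there is a unitary identification $\mathcal K_1\cong\mathcal K_0\oplus\mathcal F$ under which

$$H_1=H_0\oplus H_1|_{\mathcal F}+V,\qquad\|V\|\le C\eta .$$

Terms acting only on $\mathcal O$ that are common to $H_0$ and $H_1$ do not contribute to $V$.

**Proof.** We have $\|[H_0,X^\dagger X]\|\le4\eta$. The formula $A^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(A+s)^{-1}ds$ then gives $\|[H_0,(X^\dagger X)^{-1/2}]\|\le C\eta$. Hence the isometry $W=X(X^\dagger X)^{-1/2}$ satisfies $\|H_1W-WH_0\|\le C\eta$. Take $\mathcal F$ to be the orthogonal complement of its range. ∎

**Lemma 7 (Finite clock).** Let $u(\tau):\mathcal K_0\to\mathcal K_1$ be isometries, with period $p$ and Lipschitz constant $\kappa$. Suppose that $\|H_1u-uH_0-iu'\|\le\eta$ almost everywhere. Let $J=\lceil Cp\kappa\rceil$ and $M>2J$. Let $P$ have levels $2\pi k/p$ for $0\le k<M$, and let $P_{\rm in}$ be its restriction to $J\le k<M-J$. Then Lemma 6 applies to $H_0+P_{\rm in}$ and $H_1+P$, with the same $\eta$.

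**Proof.** Convolving $u$ with a Jackson kernel gives a trigonometric polynomial $v$ of degree at most $J$ with $\|v-u\|\le1/2$. The kernel is a probability density, so $\|H_1v-vH_0-iv'\|\le\eta$.

Identify level $k$ with $e^{2\pi ik\tau/p}$, so that $P=-i\partial_\tau$. Multiplication by $v$ maps the inner levels into the $M$ levels, with singular values in $[\frac12,\frac32]$. Finally, $(H_1+P)v-v(H_0+P)=H_1v-vH_0-iv'$. ∎

**Lemma 8 (Adding errors).** Suppose that $U^\dagger\hat HU$ is a diagonal operator plus $O(n/R^D)$ operators $V_i$. Suppose that $\|V_i\|_2\le\eta$ and that each support meets $O(1)$ others. Then $\mathcal V(U)\le C\eta^2R^{-D}$.

**Proof.** The quantity $n\mathcal V(U)$ is the squared $2$-norm of the off-diagonal part of $U^\dagger\hat HU$. The off-diagonal parts of the $V_i$ are traceless, so those with disjoint supports are orthogonal. ∎

## B. Proof for Theorem 1

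Let $\ell=\lceil C_0T\rceil$ with $C_0$ large. Partition the lattice into cubes $B$ of side $\ell$, truncated at the boundary. Assign each term to one cube that it meets, so that $H=\sum_Bb_B$.

Let $H'$ be any partial sum containing $b=b_B$, and let $S=B^{+3\ell}$. We construct a gate $U_B$ on $S$ and one clock such that

$$U_B^\dagger(H'+P)U_B=H'-b+P'+V_B,\qquad\|V_B\|_2\le C/T. \tag{S1}$$

Here $P'$ is diagonal and acts on the clock alone, and $V_B$ acts on $S^+$ and the clock.

**The loop.** Let $G$ be the sum of the terms of $H'$ inside $S$, and put $y(t)=e^{iGt}e^{-i(G-b)t}$. For $|t|\le T$, this is negligibly close to a unitary on $B^{+\ell}$. We can therefore write $y(T)=e^{iK_1}e^{iK_2}$. Here $K_1$ acts on $B^{+\ell}$ with $\|K_1\|\le\pi$, and $K_2$ acts on $S$ with negligible norm. For $0\le\tau\le T$, set

$$Y(\tau)=e^{iK_1\tau/T}e^{iK_2\tau/T},\qquad u(\tau)=e^{-iG\tau}\,Y(\tau)\,e^{i(G-b)\tau}.$$

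Then $u(0)=u(T)=I$ and $\|u'\|\le C\ell^D$. Moreover,

$$\|Gu-u(G-b)-iu'\|=\|Y'\|\le2\pi/T.$$

Write $u=(e^{-iG\tau}Ye^{iG\tau})\,y(-\tau)$. Both factors are negligibly close to operators on $B^{+2\ell}$, so $[H'-G,u]$ is negligible. Lemma 7 now brings $H'+P$ to the form

$$(H'-b+P_{\rm in})\oplus(H'+P)|_{\mathcal F}+V,\qquad\|V\|\le C/T,$$

with $J=O(T\ell^D)$ and $\dim\mathcal F=2J\cdot2^{|S|}$.

**The edge levels.** Let $M$ be the least power of two above $J\ell^{2D}T^2$. Enlarge the clock by an idle factor $\mathbb C^M$. Sort the eigenvectors of $P|_{\mathcal F}\otimes I$ by eigenvalue, and split them into consecutive groups of size $2^{|S|}$.

There are $2JM$ groups, one for each clock basis state $|k\rangle$ outside the inner levels. Identify the span of that group with $\mathcal H_S\otimes|k\rangle$. Let $P'$ assign to $|k\rangle$ the least eigenvalue in the group, and let $P'=P$ on the inner levels.

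Each group has relative dimension $M^{-2}$, and the spreads of the groups sum to at most $\|P\|\le2\pi M/T$. Replacing $P|_{\mathcal F}$ by $P'$ thus costs at most $2\pi/T$ in the $2$-norm. The system terms meeting $S$ have total norm $O(\ell^D)$. Replacing $H'|_{\mathcal F}$ by $H'-b$ thus costs $O(\ell^D\sqrt{J/M})=O(1/T)$. This proves (S1).

**The circuit.** Color the cubes with $O(1)$ colors, so that the sets $S^+$ of each color are disjoint. Treat one color per layer. In each layer, let $H'$ be the sum over cubes not yet treated, and set the earlier errors aside.

After the last layer only $\sum P'$ and the conjugated $V_B$ remain. The radius is $O(\ell)$, and Lemma 8 gives $\mathcal V\le CT^{-2}\ell^{-D}$. Take $T=cr$. ∎

## C. Proof for Theorem 2

**Lemma 9.** Let $\mathcal D$ be a pinching by orthogonal projections, let $K$ be Hermitian, and suppose that $\|K-\mathcal DK\|\le\eta$. Then $\log Z(K)\le\log Z(\mathcal DK)+\beta^2\eta^2/2$.

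**Proof.** Put $V=K-\mathcal DK$. The Golden–Thompson inequality gives $Z(K)\le\operatorname{Tr}(e^{-\beta\mathcal DK}e^{-\beta V})$. By convexity, $e^{-\beta V}\le\cosh(\beta\eta)-V\sinh(\beta\eta)/\eta$. Finally, $\operatorname{Tr}(e^{-\beta\mathcal DK}V)=0$. ∎

For an interval $I$, let $h$ be the sum of the terms meeting $I$ and the clock Hamiltonians in $I$, acting on $I^+$. A *$(q,\eta)$-cut*, with $q,\eta\le1$, is an identification $\mathcal H_I\cong(\mathcal L\otimes\mathcal R)\oplus\mathcal F$ under which

$$h=(h_L+h_R)\oplus h|_{\mathcal F}+V,\qquad\|V\|\le\eta,\qquad Z(h_L+h_R)\ge qZ(h).$$

Here $h_L$ acts on $\mathcal L$ and the left margin of $I^+$, and $h_R$ acts on $\mathcal R$ and the right margin. We label the two summands *success* and *failure*.

**Lemma 10.** Suppose that every interval of length $\ell$ has a $(q,\eta)$-cut, and put $q'=qe^{-C\beta}/2$. For each integer $k\ge1/q'$ there is a circuit of radius $O(k\ell)$ with

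$$\mathcal G_\beta\le\frac C{k\ell}\big(\beta^2k^2\eta^2+e^{-q'k}\big).$$

**Proof.** Tile the chain by intervals $I_i^+$ and group them into blocks of $k$. Attach any remainder to the last block. A chain shorter than one block is diagonalized directly. The first layer of the circuit implements the identifications.

*Step 1.* Pinch the labels one at a time. By Lemma 9, each pinching lowers $\log Z$ by at most $\beta^2\eta^2/2$. The labels are now conserved and have a Gibbs distribution.

*Step 2.* Condition on all labels except the $i$-th. Apart from $h_i$, only $O(1)$ terms meet $I_i^+$. Deleting them changes each partition function by a factor of at most $e^{C\beta}$. Also $Z(h|_{\mathcal F})\le Z(h)$, by interlacing. The conditional probability of success is therefore at least $q'$.

Restrict to the subspace in which every block contains a success. This lowers $\log Z$ by at most $-\log(1-e^{-q'k})\le2e^{-q'k}$ per block. The subspace is a tensor product over blocks.

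*Step 3.* Set the errors $V_i$ aside. For fixed labels, the first success in each block splits the Hamiltonian into non-interacting segments. Diagonalize each segment by a gate on at most two adjacent blocks, controlled on their labels. Let the gate be the identity if either block has no success. These gates commute and fit into two layers.

After conjugation, each $V_i$ acts on at most three blocks. Dephase the blocks one at a time in the computational basis. Each step removes an operator of norm at most $6k\eta$, so it lowers $\log Z$ by at most $18\beta^2k^2\eta^2$.

The final partition function is a partial sum of $\sum_je^{-\beta\hat\lambda_j}$. Adding the three losses proves the lemma. ∎

**Proof of Theorem 2.** Let $I$ have length $\lceil C_0T\rceil$. Let $G$ be the sum of the terms inside $I$, and let $b$ be the sum of those crossing its midpoint. Put $w(t)=e^{-iGt}e^{i(G-b)t}$. Let $f(t)=\cos(\pi t/2T)$ for $|t|\le T$, and $f(t)=0$ otherwise. With one idle flag qubit, define

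$$u(\tau)=\sum_{j\in\mathbb Z}f(\tau-jT)\,w(\tau-jT)\otimes|j\bmod2\rangle .$$

This has period $2T$. It is an isometry because $\cos^2+\sin^2=1$. It satisfies $\|u'\|\le\|b\|+\pi/2T\le C$ and

$$\|Gu-u(G-b)-iu'\|=\pi/2T.$$

Its commutators with the terms crossing the ends of $I$ are negligible.

Apply Lemma 7, with $J=O(T)$ and $M$ the least power of two above $4J$. Then $\|P\|\le C$, and at least half of the levels are inner. Assign the inner levels to $\mathcal L$. We obtain a cut with $\eta=C/T$ and $q=\frac14e^{-C\beta}$.

Lemma 10 with $k=\lceil2\log T/q'\rceil$ gives radius $O(kT)$ and $\mathcal G_\beta\le C(1+\beta^2)k/T^3$. Choose $T$ so that the radius is comparable to $r$ and does not exceed it. This gives the theorem for $r\ge e^{C(1+\beta)}$. For smaller $r$, use $\mathcal G_\beta(I)\le C\beta$. ∎

## D. Proof for Theorem 3

In this section constants also depend on the interaction and on $\beta$. The symbol $\lesssim$ hides powers of $\log T$.

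### 1. Imported results

For translation-invariant chains at fixed $\beta$ we use two facts [18, 19]. Both are trivial at $\beta=0$.

**(F1)** Let $G$ be a sum of terms, let $A$ have bounded norm and support, and let $|s|\le\beta$. Then $e^{-sG}Ae^{sG}$ and $e^{sG}e^{-s(G-A)}$ have bounded norm. Each is within $Ce^{-cd}$ of an operator supported within distance $d$ of $A$.

**(F2)** In the Gibbs state of any interval, contractions on subintervals at distance $d$ have covariance at most $Ce^{-cd}$. A contraction at distance $d$ from both ends has expectation within $Ce^{-cd}$ of its value in $\omega$.

**Lemma 11.** Consider a sequence of rectangular matrices $X=\sum_ig_iA_i$ of dimensions at most $d$, with independent real standard Gaussians $g_i$. Suppose that $\|\sum_ix_iA_i\|_{\rm HS}\le v|x|$ for all complex vectors $x$, where $v\log^{3/2}d\to0$. Suppose that $\mathsf C=\mathbf EX^\dagger X$ and $\mathsf R=\|\mathbf EXX^\dagger\|$ are bounded. Then, with probability tending to one,

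$$\lambda_{\min}(\mathsf C)^{1/2}-\mathsf R^{1/2}-o(1)\le(X^\dagger X)^{1/2}\le\|\mathsf C\|^{1/2}+\mathsf R^{1/2}+o(1).$$

**Proof.** Let $X_{\rm free}=\sum_iA_i\otimes(l_i+l_i^\dagger)$, with free creation operators satisfying $l_i^\dagger l_j=\delta_{ij}$. Its creation part has Gram operator $\mathsf C\otimes I$, and its annihilation part has norm $\mathsf R^{1/2}$. So $X_{\rm free}$ satisfies both bounds.

Theorem 2.1 of [20] concerns a self-adjoint Gaussian matrix with arbitrary mean and variance parameter $\sigma$. With probability at least $1-e^{-t^2}$, its spectrum lies within $C(\sqrt{v\sigma}\log^{3/4}d+vt)$ of the spectrum of its free model. Apply this to

$$\begin{pmatrix}0&X\\X^\dagger&I\end{pmatrix},$$

for which $\sigma^2=\max(\|\mathsf C\|,\mathsf R)$. In both models, the positive spectrum consists of the numbers $(1+\sqrt{1+4s})/2$ with $s$ in the spectrum of $X^\dagger X$. ∎

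### 2. Isolating one block

Put $\ell=\lceil T\log^2T\rceil$ and $\ell'=\lceil T\log^4T\rceil$. Fix a set of *live* sites, and let $H'$ be the sum of the terms supported on them. All regions below consist of live sites.

For a region $B$, put $S=B^{+\ell}$ and write $H'=H_{\rm out}+H_B+b$, where $b$ joins $B$ to its complement. We assume the following.

- We have $|B|\lesssim T^D$ and $|S^+\setminus B|=o(|B|)$, and $b$ has $\lesssim T^{D-1}$ terms.
- The region $B$ contains a full lattice cube $Q$ of side $\ell'$ and a disjoint, possibly empty, *core*. Both are farther than $\ell$ from the live sites outside $B$.
- The Hilbert space of the core is replaced by a subspace of relative dimension $\phi\ge T^{-4D-4}$. The operators $H'$ and $H_B$ are compressed accordingly.
- If $\beta>0$, then all sites are live, $B$ is an interval, and the core is empty.

Let $\gamma=e^{-\beta H_B}/Z(H_B)$, write $\langle\cdot\rangle$ for expectation in $\gamma$, and put $u_0=T^{-D/2}\log^2T$.

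**Lemma 12.** Assume non-recurrence. Let $u_0\le|u|\le T\log T$, and let $O$ be a contraction on $B$ acting trivially on $Q$. Then $\operatorname{Tr}(Oe^{-iuH_B}\gamma)$ is negligible, uniformly in $u$ and $O$.

**Proof.** By the spectral theorem, $\omega((A-A(t))^2)=\int|1-e^{itx}|^2d\nu(x)$ for a finite positive measure $\nu$. A zero at $t_0\ne0$ would repeat along $t_0\mathbb Z$, contradicting non-recurrence. Continuity and Fatou's lemma at $t=0$ then give

$$\omega\big((A-A(u))^2\big)\ge c\epsilon^2,\qquad\epsilon=\min(1,|u|).$$

Choose $k=\lceil\log^2T\rceil$ groups, each of $N=\lceil C/\epsilon^2\rceil$ translates $A_j$ of $A$. Place them in the middle half of $Q$, at mutual distances at least $4s$, where $s=C|u|+\log^4T$. They fit because $kNs^D=o(|Q|)$. For chains, place the groups consecutively.

With $z=\beta+iu$ and evolution under $H_B$, define

$$A_j'=\frac{A_j-A_j(-u)}{\epsilon},\qquad Y_j=A_jA_j'-A_j'\,e^{-zH_B}A_je^{zH_B}.$$

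Cyclicity of the trace gives

$$\operatorname{Tr}(O'Y_je^{-zH_B})=0\quad\text{whenever }[O',A_j]=0. \tag{S2}$$

It also gives $\langle Y_j\rangle=\langle(A_j-A_j(-u))^2\rangle/\epsilon$. This is at least $c\epsilon$, by locality and (F2).

By (F1) and locality, $\|Y_j\|\le C$, and $Y_j$ is within $e^{-c\log^4T}$ of an operator $\tilde Y_j$ supported within distance $s$ of $A_j$. For each group $g$, put

$$F_g=I-\frac{\sum_{j\in g}\tilde Y_j}{\sum_{j\in g}\langle\tilde Y_j\rangle}.$$

By (F2), $\langle F_g^\dagger F_g\rangle\le C'/(N\epsilon^2)\le1/4$. Also $\prod_g\max(1,\|F_g\|)\le e^{C\log^3T}$, so all truncation and clustering errors remain negligible.

By (S2), inserting $F_1,\dots,F_k$ successively after $O$ changes the trace negligibly. Cauchy–Schwarz bounds the resulting trace by $\langle\prod_gF_g^\dagger F_g\rangle^{1/2}$. By (F2), this is at most $2^{-k}$ plus a negligible term. ∎

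**Lemma 13 (Hole).** Assume non-recurrence. There is a register with diagonal Hamiltonian $P$ and $Z(P)\ge cZ(H_B)$, together with an identification

$$\mathcal H_S\cong(\mathcal H_{S\setminus B}\otimes\text{register})\oplus\mathcal F,$$

under which

$$H'=(H_{\rm out}+P)\oplus H'|_{\mathcal F}+V,\qquad\|V\|\le C/T .$$

**Proof.** *Step 1: two properties of $\gamma$.* The standard deviation of $H_B$ is at most some $\Sigma$ with $1\le\Sigma\lesssim T^{D/2}$. For $\beta>0$ this follows from (F2).

For $\beta=0$, split the uncompressed terms into $O(1)$ families with disjoint supports. Khintchine's inequality bounds the $p$-norm of their sum by $C\sqrt{p|B|}$. Compression increases this norm by at most $\phi^{-1/p}$, and we take $p=\log T$.

Next, $\|\gamma\|\le e^{-c|B|}$. This is immediate for $\beta=0$. For $\beta>0$, depolarize every qubit of a ground state with a small constant probability $x$. The energy rises by $O(x|B|)$. The entropy is at least $cx\log(1/x)|B|$, because the minimum output entropy of depolarizing channels is additive [21]. The Gibbs variational principle gives the claim.

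*Step 2: the outside barely affects the spectrum.* Let $G_o$ be the part of $H_{\rm out}$ inside $S$. Define

$$G=G_o+H_B+b,\qquad w(t)=e^{-iGt}e^{iG_ot},\qquad\mathcal E(Y)=\operatorname{Tr}_B(\gamma^{1/2}Y\gamma^{1/2}),$$

$$\theta(u)=\big\|\mathcal E(w(u))-\langle e^{-iuH_B}\rangle\big\| .$$

The norm $\|\mathcal E(Y^\dagger Y)\|^{1/2}$ dominates $\|\mathcal E(Y)\|$. It is unchanged by left multiplication by unitaries, and by right multiplication by $e^{iG_os}$ or $e^{iH_Bs}$. Duhamel's formula therefore gives

$$\theta(u)\le|u|\,\|\mathcal E(b^2)\|^{1/2}\lesssim|u|\,T^{(D-1)/2}.$$

For $\beta>0$ the last bound holds because $\|b\|\le C$. For $\beta=0$ it holds because only overlapping pairs of Pauli strings contribute to $\mathcal E(b^2)$.

For $u_0\le|u|\le T\log T$, the cocycle $w(u)e^{iuH_B}$ is negligibly close to a unitary acting trivially on $Q$. Apply Lemma 12 to its matrix elements between unit vectors on $S\setminus B$, and also to $O=I$. This shows that $\theta(u)$ is negligible. Hence

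$$\zeta:=\int_{|u|\le T\log T}\theta(u)\,du\lesssim T^{-(D+1)/2},\qquad\zeta\Sigma\to0. \tag{S3}$$

*Step 3: filtering.* Let $f(t)=T^{-1}e^{-t^2/T^2}$. For $E\in T^{-1}\mathbb Z$, put

$$M_E=\int f(t)e^{iEt}w(t)\,dt .$$

Let $h_\partial$ be the sum of the terms crossing the boundary of $S$. Integration by parts gives

$$N_E:=H'M_E-M_E(H_{\rm out}+E)=\int e^{iEt}\big(-if'(t)w(t)+f(t)[h_\partial,w(t)]\big)\,dt .$$

The commutator contributes a negligible amount. Define

$$\lambda_E=\pi\big\langle e^{-T^2(E-H_B)^2/2}\big\rangle,\qquad\lambda_E'=\pi\big\langle T^2(E-H_B)^2e^{-T^2(E-H_B)^2/2}\big\rangle .$$

Since $w(s)^\dagger w(t)=e^{-iG_os}w(t-s)e^{iG_os}$, we have, up to negligible terms,

$$\|\mathcal E(M_E^\dagger M_E)-\lambda_E\|+\|T^2\mathcal E(N_E^\dagger N_E)-\lambda'_E\|\le C\zeta/T. \tag{S4}$$

Consider the frequencies with $|E-\langle H_B\rangle|\le2\Sigma+1$. There are at most $7\Sigma T$ of them. By Chebyshev's inequality their weights $\lambda_E$ sum to at least $\frac34\pi e^{-1/8}>2$. Also $\sum_E\lambda_E'\le C_1$ for an absolute constant $C_1$.

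Discard the frequencies with $\lambda_E<1/(14\Sigma T)$ or $\lambda'_E>2C_1\lambda_E$. Each rule removes weight at most $1/2$, so the remaining *good* frequencies have total weight at least $1$. For them, (S3) and (S4) give

$$\mathcal E(M_E^\dagger M_E)/\lambda_E=I+o(1),\qquad T^2\mathcal E(N_E^\dagger N_E)/\lambda_E\le C. \tag{S5}$$

*Step 4: a Bessel bound.* We claim that

$$\Big\|\sum_EM_Ee^{\beta(E-H_B)}M_E^\dagger\Big\|\le C,\qquad T^2\Big\|\sum_EN_Ee^{\beta(E-H_B)}N_E^\dagger\Big\|\le C. \tag{S6}$$

Shift the contour to $t=s+i\beta/2$. Then $M_Ee^{\beta(E-H_B)/2}$ is the Fourier transform at $E$ of $f(s+i\beta/2)\,w_\beta(s)$, where

$$w_\beta(s)=e^{-iGs}\,e^{\beta G/2}e^{-\beta(G-b)/2}\,e^{iG_os}.$$

Applying (F1) at each end of $B$ gives $\|w_\beta(s)\|\le C$. By (F1) and locality, $[h_\partial,w_\beta(s)]$ is negligible for $|s|\le T\log T$. The same shift applies to $N_E$, because $h_\partial$ commutes with $H_B$.

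Thus $M_Ee^{\beta(E-H_B)/2}$ and $TN_Ee^{\beta(E-H_B)/2}$ are Fourier transforms of functions with norm at most $CT^{-1}e^{-s^2/2T^2}$. Periodize these functions with period $2\pi T$. Parseval's identity then gives (S6).

*Step 5: the random embedding.* For good $E$, let $m_E=\lfloor c_0\lambda_EZ(H_B)e^{\beta E}\rfloor$, with a small constant $c_0$. By Step 1 these numbers are exponentially large. Give $P$ the eigenvalue $E$ with multiplicity $m_E$. Then $Z(P)\ge c_0Z(H_B)/2$.

Let $\Gamma_E:\mathbb C^{m_E}\to\mathcal H_B$ be independent real standard Gaussian matrices. Form the block rows

$$X=\big[\lambda_E^{-1/2}M_E(I\otimes\gamma^{1/2}\Gamma_E)\big]_E,\qquad Y=\big[\lambda_E^{-1/2}N_E(I\otimes\gamma^{1/2}\Gamma_E)\big]_E .$$

They satisfy $H'X-X(H_{\rm out}+P)=Y$.

By (S5), $\mathbf EX^\dagger X=I+o(1)$. By (S6), $\|\mathbf EXX^\dagger\|\le Cc_0\le1/16$. The corresponding quantities for $TY$ are bounded. For both matrices, the parameter $v$ of Lemma 11 satisfies

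$$v^2\le T^C\,2^{|S^+\setminus B|}\,\|\gamma\|\le e^{-c|B|},$$

while the logarithm of the dimension is $O(|B|)$. Lemma 11 therefore gives a realization with $\frac14\le X^\dagger X\le4$ and $\|Y\|\le C/T$. Lemma 6 completes the proof. ∎

### 3. Proof of part (b)

Take $B$ to be an interval of length $3\ell'$, and let $I=S$. Assign the register of Lemma 13 to the left side. Since $\|b\|\le C$, this is a cut with constant $q$ and $\eta=C/T$.

Lemma 10 with $k=\lceil C\log T\rceil$ gives radius $O(T\log^5T)$ and $\mathcal G_\beta\le CT^{-3}$. ∎

### 4. Proof of part (a)

Put $R=T\log^7T$. If $L\le2R$, diagonalize directly. Otherwise divide each axis into intervals with lengths between $R$ and $2R$. A *$q$-face* is a product of $q$ closed intervals and $D-q$ interior division points. Put $a_q=10^{-q-1}R$. Initially all sites are live. We treat the $q$-faces in round $q$, for $q=0,\dots,D-1$.

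**One face.** For a face $F$, let $B_j$ be the live part of $F^{+(a_q+4j\ell')}$. Apply Lemma 13 to $B_1$. On the failure summand apply it to $B_2$, with core $B_1^{+\ell}$, and continue in this way. The Hamiltonian on each failure summand is a compression of $H'$, as the lemma requires.

Each attempt multiplies the relative dimension of the failure summand by at most $1-c$. Stop when it falls below $T^{-4D-4}$. This takes $O(\log T)$ attempts, all inside $F^{+2a_q}$.

On the final failure summand, delete the compressed terms meeting its region, and treat that region as an idle register. This costs $O(R^DT^{-2D-2})\le1/T$ in the $2$-norm. The total error for $F$ is $O(\log T/T)$.

Up to this error, we now have a direct sum indexed by a classical label. In each summand, a region containing the live part of $F^{+a_q}$ has become an isolated register. Its sites cease to be live. The other live sites keep their original terms.

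**Geometry.** Consider the sites near $F$ whose tangential coordinates lie in the middle third of $F$. They are at least $R/3$ from all faces of lower dimension, so they are live at the start of the round. They give $|B_j|\ge cR^D$, and they supply a cube $Q$ in each shell. Also $|S^+\setminus B_j|\le C\ell R^{D-1}$, and $O(R^{D-1})$ terms cross the boundary of $B_j$. The hypotheses of Lemma 13 therefore hold.

A site within $3a_q$ of two different $q$-faces is within $3a_q$ of their intersection. That intersection is a face of lower dimension, so the site is no longer live. Hence the constructions in one round involve disjoint sets of live sites.

After round $D-1$, the live sites in different $D$-dimensional cells do not interact. Diagonalize each cell exactly.

**The circuit.** For each face, enumerate the basis of the direct sum by the computational basis of the live qubits on which its construction acts. A basis vector of the direct sum specifies a label, a register state and values of the surviving qubits. Each identification thereby becomes a unitary, and the labels and register Hamiltonians become diagonal.

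A later gate acts on surviving qubits and is controlled on $O(1)$ nearby labels. By induction over the rounds, its physical support has diameter $O(R)$. The gates of one round commute, so they fit into $O(1)$ layers. The total radius is $O(R)$.

A controlled error has $2$-norm at most its maximum over the labels. Lemma 8 gives $\mathcal V\le CT^{-2}R^{-D}\log^2T$, which proves part (a). ∎

## E. Proof for Theorem 4

We may assume that $r$ is a large integer.

**A signal.** On one line, the Jordan–Wigner transformation gives free fermions with dispersion $4\cos k$. Let $f(x)=r^{-1/2}i^x$ on $r$ consecutive sites. Apart from weight $o(1)$, its momenta are $\pi/2+q$ with $|q|\le r^{-1/2}$. There the dispersion equals $-4q+O(r^{-3/2})$. In time $5r$, the packet therefore moves to its translate $g$ by $20r$ sites, up to a phase and an error $o(1)$.

Choose a unit vector $f_\perp$ orthogonal to $f$ and supported on the same interval. Put $\chi(f)=c(f)+c(f)^\dagger$, where $c(f)$ annihilates the mode $f$, and define

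$$A_1=i\chi(f)\chi(f_\perp),\qquad A_2=I-2c(g)^\dagger c(g).$$

These are Hermitian unitaries on intervals of length $r$ at distance at least $19r$, and $\|[H,A_i]\|\le C$. For one choice of $t=\pm5r$, the operator $A_2(t)$ is within $o(1)$ of the parity of the mode $f$. That parity anticommutes with $A_1$.

**A cube with small error.** Choose at least $cn/r^D$ cubes of side $100r$. Keep them at distance at least $C_2r$ from each other and from the boundary, with $C_2$ large. Let $\mathcal D_j$ dephase the $j$-th cube, including its clocks. Set

$$K_0=U^\dagger\hat HU,\qquad K_j=\mathcal D_jK_{j-1}.$$

Pinchings are orthogonal projections and do not increase $Z$. Therefore

$$\sum_j\|K_{j-1}-K_j\|_2^2\le n\mathcal V,\qquad\sum_j\big(\log Z(K_{j-1})-\log Z(K_j)\big)\le n\mathcal G_\beta .$$

It suffices to bound each summand from below by a constant times $r^{-2}$.

Fix $j$, and put $H'=UK_{j-1}U^\dagger$ and $H''=UK_jU^\dagger$. Place the signal at the center of the $j$-th cube. Write

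$$a=A_1,\qquad b=e^{iH't}A_2e^{-iH't},\qquad b''=e^{iH''t}A_2e^{-iH''t}.$$

The operator $H'-\hat H$ is supported within $3r+1$ of the earlier cubes. The Lieb–Robinson bound thus gives $\|ab+ba\|=o(1)$. Also $\|[H',a]\|$ and $\|[H',b]\|$ are at most $C$.

The terms of $K_j$ have diameter at most $2r+1$. Those meeting $U^\dagger A_2U$ lie inside the cube, so they are diagonal and commute with every term of $K_j$. The support of $U^\dagger A_2U$ therefore grows by at most $2r+1$ under $K_j$. Hence $[a,b'']=0$.

Let $w$ equal $e^{iH''t}e^{-iH't}$ up to a phase, so that $b''w=wb$. Let $\xi$ be a matrix of unit Hilbert–Schmidt norm. We claim that

$$\max_{y\in\{I,a,b,ba\}}\|(w-I)y\xi\|_{\rm HS}\ge1/4. \tag{S7}$$

Otherwise $b''\xi$ is within $1/2$ of $b\xi$, and $b''a\xi$ is within $1/2$ of $ba\xi$. Since $[a,b'']=0$, this gives $\|(ab-ba)\xi\|_{\rm HS}\le1$, contradicting $\|ab+ba\|=o(1)$.

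**The variance.** Take $\xi$ proportional to $I$. Then (S7) gives $1/4\le\|w-I\|_2\le|t|\,\|H'-H''\|_2$, as required.

**The free energy.** Let $\rho'$ and $\rho''$ be the Gibbs states of $H'$ and $H''$, and put $\epsilon=\log Z(H')-\log Z(H'')$. Since $\operatorname{Tr}\rho''(H'-H'')=0$, the number $\epsilon$ equals the relative entropy $\mathsf S(\rho''\|\rho')$.

Take $s=t/\beta$, $w=(\rho'')^{-is}(\rho')^{is}$ and $\xi=\sqrt{\rho'}$. For all $x>0$,

$$|x^{is}-1|\le C(1+|s|)\,|1-x^{-1/2}| .$$

Apply this to the ratios of the eigenvalues of $\rho'$ and $\rho''$. Expanding in the two eigenbases gives

$$\|(w-I)\xi\|_{\rm HS}^2\le C(1+s^2)\,\big\|\sqrt{\rho'}-\sqrt{\rho''}\big\|_{\rm HS}^2\le C(1+s^2)\,\epsilon .$$

The last step uses $\mathsf S(\rho''\|\rho')\ge-2\log\operatorname{Tr}\sqrt{\rho'}\sqrt{\rho''}$.

Let $\Pi$ project onto the eigenvalues of $w$ farther than $1/10$ from $1$. Then $\pi_0:=\operatorname{Tr}\rho'\Pi\le C(1+s^2)\epsilon$. Each unitary $y$ in (S7) satisfies

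$$\mathsf S(y\rho'y^\dagger\|\rho')\le\beta\|[H',y]\|\le C\beta .$$

Data processing for the measurement $\{\Pi,I-\Pi\}$ gives $\operatorname{Tr}(y\rho'y^\dagger\Pi)\log(1/\pi_0)\le C\beta+\log2$. Consequently,

$$\|(w-I)y\xi\|_{\rm HS}^2\le\frac1{100}+\frac{4(C\beta+\log2)}{\log(1/\pi_0)}.$$

Together with (S7), this forces $\pi_0\ge e^{-C(1+\beta)}$. Hence $\epsilon\ge c_\beta r^{-2}$, which completes the proof. ∎
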